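# MOFM-Nav Under Undetected Breakdowns: With m Virtual Coordinates, Recovery Is Almost Global Exactly When Fewer Than m Robots Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coordinated guiding vector field (CGVF) of Hu, Yao and Cao, robots navigate on a manifold by following a virtual target in a space of $m\ge2$ virtual coordinates, where they also repel one another. A robot that breaks down undetected freezes in this space and keeps repelling, while the target recedes and pulls ever harder on any survivor left behind. We ask how many such breakdowns the team tolerates.

We assume a $C^2$ parameterization with bounded Jacobian, equal attraction gains, and the inverse-square barrier of the original design. The answer is then $m-1$, whatever the manifold, the gains and the number of survivors. After at most $m-1$ breakdowns, all survivors resume the mission from almost every state. After $m$ or more, a survivor is stranded forever from a nonempty open set of states. The threshold follows from a geometric criterion: for almost every state, the stranded robots, if there are any, converge to a rigid pile of hard spheres resting on the broken ones.

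## I. Introduction

Long monitoring and inspection missions have to continue after some robots fail. Ordering-flexible coordination suits this purpose, since no robot owns a place in the formation and the survivors can close ranks. However, the repulsion that creates the formation also turns a stopped robot into an obstacle.

### A. Related Works

Virtual coordinates were used in [2] to remove the singular points of guiding vector fields. Attraction and repulsion between these coordinates then gave ordering-flexible navigation on paths [3], on surfaces [4], and on $m$-dimensional manifolds [1], where the task is called *MOFM-Nav*. The convergence analysis of [1] concerns a fault-free team. Robustness is illustrated there by two runs with $m=3$, in which three of seven robots stop. Changes of membership can also be handled by explicit reconfiguration [5]. We know of no theorem on how many breakdowns the unmodified CGVF tolerates.

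Potential fields can trap a robot between obstacles [6]. Navigation functions avoid this for one robot, disjoint spherical obstacles and a fixed goal [7]. Here the obstacles may overlap, the survivors may support one another, and the goal goes to infinity. Results on saddle avoidance treat a fixed smooth objective [8], or a growing penalty for a linear constraint with a nondegenerate saddle [9]. Our limit problem has inequality constraints, which may be redundant or carry zero force.

The static part of our analysis uses ideas from rigidity theory. Our traps satisfy a loaded version of the Roth–Whiteley condition [10]. The uniqueness argument in Lemma 2 is Hooke's inversion of the hanging chain, in the form of Connelly's stress energy [11]. Balanced contact graphs also describe the critical configurations of hard spheres in a container [12]. Our contribution is to connect these static notions with the time-varying closed loop.

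### B. Contribution

The results hold under assumptions **A1–A3** of Section III: a bounded Jacobian, equal attraction gains with the inverse-square barrier, and undetected breakdowns.

1. For almost every position of the broken robots, we describe all solutions. Each survivor either rejoins the target or is stranded. The stranded robots converge at rate $t^{-1/2}$ to one of finitely many hard-sphere equilibria.
2. For the same positions, we show that an equilibrium attracts a set of positive measure only if it is rigid and has all its contacts loaded. Conversely, every such equilibrium strands robots from an open set once the target is far enough ahead.
3. We deduce that recovery from $k$ breakdowns is almost global if and only if $k\le m-1$. For $m+1$ robots and a large attraction gain, failure with $k=m$ occurs even from a steady formation.

### C. Notation

The Euclidean norm is $\|\cdot\|$, and "null" and "almost every" refer to Lebesgue measure. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They may depend on the solution under study, but not on time. We write $y\asymp z$ if $\gamma z\le y\le Cz$.

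Sections II and III give the model and the problem. Section IV studies the hard-sphere limit (Lemmas 1–3). Section V treats the dynamics (Lemmas 4–7) and proves the main theorems. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Multi-Robot System

The desired manifold is parameterized by $f:\mathbb R^m\to\mathbb R^n$, with $m\ge2$. Robot $i\in\{1,\dots,N\}$ has position $x_i\in\mathbb R^n$ and virtual coordinates $\omega_i\in\mathbb R^m$. Put $\Phi_i=x_i-f(\omega_i)$ and $F_i=Df(\omega_i)$. The closed loop of [1] is

$$
\begin{aligned}
\dot x_i&=F_iv-K_i\Phi_i,\\
\dot\omega_i&=v+F_i^{\mathsf T}K_i\Phi_i-c(\omega_i-\omega_*)+\sum_{j\ne i}\alpha(\|\omega_i-\omega_j\|)\frac{\omega_i-\omega_j}{\|\omega_i-\omega_j\|}.
\end{aligned}\tag{1}
$$

Here $K_i$ is a positive diagonal matrix, $c>0$, and the virtual target satisfies $\dot\omega_*=v$. In [1], $v=(-1)^n(1,\dots,1)^{\mathsf T}$. We allow any $v\neq0$. With safe radius $r>0$ and sensing radius $R>r$, the barrier is

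$$
\alpha(s)=\frac{(R-s)^2}{(s-r)^2}\quad(r<s\le R),\qquad \alpha(s)=0\quad(s>R).\tag{2}
$$

A state is *admissible* if $\|\omega_i-\omega_j\|>r$ for all $i\ne j$.

### B. Breakdown Model

A broken robot has $\dot x_i=0$ and $\dot\omega_i=0$. The controller has no fault detector, so the survivors keep using its last virtual coordinates in (1). If broken robots were instead deleted from the sum, the survivors would simply form a smaller fault-free team.

Suppose that $k$ robots break down, where $1\le k<N$. We call their virtual coordinates $b=(b_1,\dots,b_k)$ the *pins*, and denote the set of survivors by $\mathcal A$. We choose origins so that the last breakdown occurs at $t=0$ and $\omega_*(t)=tv$.

### C. Packings, Arches and Traps

Fix a nonempty $\mathcal S\subset\mathcal A$ and let $\omega=(\omega_i)_{i\in\mathcal S}$. The index $e$ runs over the robot–robot pairs in $\mathcal S$, each with a fixed orientation, and the robot–pin pairs. Put $\omega_e=\omega_i-\omega_j$ or $\omega_e=\omega_i-b_l$, respectively. For a displacement $\xi$ of the robots, put $\xi_e=\xi_i-\xi_j$ or $\xi_e=\xi_i$. Define

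$$q_e(\omega)=\tfrac12(\|\omega_e\|^2-r^2),\qquad a_e(\omega)=\nabla q_e(\omega).$$

Then $a_e(\omega)\cdot\xi=\omega_e\cdot\xi_e$, and

$$
\begin{aligned}
q_e(\omega+\xi)-q_e(\omega)&=a_e(\omega)\cdot\xi+\tfrac12\|\xi_e\|^2\\
&=a_e(\omega+\xi)\cdot\xi-\tfrac12\|\xi_e\|^2 .
\end{aligned}\tag{3}
$$

We call $\omega$ a *packing* if all $q_e\ge0$, and a *strict packing* if all $q_e>0$. A *contact* is a pair with $q_e=0$. A *stress* is a family of numbers $\lambda_e\ge0$ that vanish off the contacts. Let $g=(cv,\dots,cv)\in(\mathbb R^m)^{\mathcal S}$.

**Definition 1.** A packing $\omega$ is an *arch* if it has a *balancing stress*, meaning a stress with

$$g+\sum_e\lambda_ea_e(\omega)=0.\tag{4}$$

An arch is a *trap* if some balancing stress is positive on every contact, and the vectors $a_e(\omega)$ of the contacts span $(\mathbb R^m)^{\mathcal S}$.

Thus an arch is an equilibrium of frictionless balls of diameter $r$, resting on fixed balls, under gravity in the direction $v$. Neither notion depends on $f$, $K_i$, $c$ or $R$.

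**Definition 2.** The pins are *regular* if, for every $\mathcal S$, no packing has a nonzero stress with $\sum_e\lambda_ea_e=0$.

On strict packings, the barrier energy is

$$W(\omega)=\sum_e\int_{\|\omega_e\|}^\infty\alpha(s)\,ds=\sum_e\psi(q_e).$$

The function $\psi$ is $C^2$ and convex, because $-\psi'(q_e)=\alpha(\|\omega_e\|)/\|\omega_e\|$. Write $w_e=-\psi'(q_e)\ge0$ and $\kappa_e=\psi''(q_e)\ge0$. By (2), $w_e\le R^4/(rq_e^2)$, and

$$\psi(q_e)\asymp q_e^{-1},\qquad w_e\asymp q_e^{-2},\qquad \kappa_e\asymp q_e^{-3}\qquad\text{as }q_e\to0.\tag{5}$$

All three are bounded when $q_e$ stays away from zero. Differentiation gives

$$\nabla W=-\sum_ew_ea_e,\qquad \xi\cdot\nabla^2W\,\xi=\sum_e\kappa_e(a_e\cdot\xi)^2-\sum_ew_e\|\xi_e\|^2.\tag{6}$$

For any two strict packings, the convexity of $\psi$ and (3) give

$$W(\omega+\xi)\ge W(\omega)+\nabla W(\omega)\cdot\xi-\tfrac12\sum_ew_e(\omega)\|\xi_e\|^2.\tag{7}$$

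## III. Problem Formulation

**Definition 3.** The team *recovers* if the survivors satisfy the following conditions.

- **C1 (On-manifold convergence):** $\Phi_i\to0$.
- **C2 (On-manifold maneuvering):** $\dot\omega_i\to v$.
- **C3 (Ordering-flexible coordination):** the mean of $\omega_i-\omega_*$ over the survivors tends to zero, and $\liminf_{t\to\infty}\|\omega_i-\omega_j\|>r$ for $i\ne j$.

These are the objectives of [1], with the spacing requirement written as a lower limit.

**Problem 1.** For which $k$ does the team recover from almost every admissible state at $t=0$?

We make the following assumptions throughout.

- **A1** The map $f$ is $C^2$ and $Df$ is bounded.
- **A2** All robots use the same gain $c$ and the barrier (2).
- **A3** Breakdowns follow Section II-B, and the initial state is admissible.

**A1** is weaker than the derivative assumption of [1], and **A2** is the choice made in its simulations. The vector field is $C^1$ on the admissible states.

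## IV. Static Analysis

### A. Geometry of Arches

**Lemma 1.** Almost every $b\in\mathbb R^{mk}$ is regular.

*Proof.* For a set $\Gamma$ of pairs, let $P_\Gamma$ be the set of those $b$ for which some $\omega$ has $\|\omega_e\|\le r$ for all $e\in\Gamma$. It is a projection of a convex set. Hence it is convex, and its boundary is null.

Suppose that a packing $\omega^0$ has a stress with support $\Gamma\ne\emptyset$ and $\sum\lambda_ea_e=0$. Then $b\in P_\Gamma$. The convex function $\sum\lambda_eq_e$ has zero gradient and value zero at $\omega^0$. So no configuration has $\|\omega_e\|<r$ for all $e\in\Gamma$. If $(1+\varepsilon)b$ belonged to $P_\Gamma$ for some $\varepsilon>0$, division by $1+\varepsilon$ would produce such a configuration. Therefore $b\in\partial P_\Gamma$. There are finitely many choices of $\mathcal S$ and $\Gamma$. ∎

**Lemma 2.** For any pins, the following hold.

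(a) The support $\Gamma$ of a balancing stress joins every robot of $\mathcal S$ to a pin. Consequently,

$$\sum_{e\in\Gamma}\|\xi_e\|^2\ge\gamma\|\xi\|^2\quad\text{for all }\xi.\tag{8}$$

(b) There are finitely many arches.

(c) If the pins lie in a hyperplane parallel to $v$, there is no trap. This is always the case when $k\le m-1$.

*Proof.* (a) Summing (4) over a connected component without a pin would give $v=0$. So the left side of (8) vanishes only for $\xi=0$.

(b) Let $\omega$ and $\omega+\xi$ be arches whose balancing stresses have the same support $\Gamma$. For $e\in\Gamma$, (3) gives $a_e(\omega)\cdot\xi=-\frac12\|\xi_e\|^2$. If $\xi\ne0$, then (4) and (8) give

$$g\cdot\xi=\tfrac12\sum_e\lambda_e\|\xi_e\|^2>0.$$

Exchanging the two arches gives $g\cdot\xi<0$. Thus each $\Gamma$ supports at most one arch.

(c) Let $u\perp v$ be a unit vector with $u\cdot b_l=\beta$ for every $l$. Given an arch, put $\xi_i=(u\cdot\omega_i-\beta)u$. Then $g\cdot\xi=0$ and $a_e\cdot\xi=\|\xi_e\|^2$. So (4) and (8) force $\xi=0$, and the whole arch lies in the hyperplane. Every $a_e$ is then orthogonal to $(u,\dots,u)$, and the spanning condition fails.

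If $k\le m-1$, the $k$ vectors $v,b_2-b_1,\dots,b_k-b_1$ do not span $\mathbb R^m$, so such a $u$ exists. ∎

### B. Near-Equilibria Under a Large Load

A robot that stays near the pins feels a pull of order $t$. The next lemma describes the configurations that nearly balance this pull. Part (c) excludes contacts with zero limiting force, without any independence assumption on the $a_e$.

**Lemma 3.** Let the pins be regular.

(a) On each bounded set of strict packings, $\sum_ew_e\le C(1+\|\nabla W\|)$.

Now take a sequence of numbers $t\to\infty$ and a bounded sequence of strict packings $\omega$, and put $\rho=tg-\nabla W(\omega)$.

(b) If $\|\rho\|=o(t)$, then $w_e=O(t)$, $W=O(\sqrt t)$, and every limit point of $\omega$ is an arch.

(c) If $\|\rho\|=O(\sqrt t)$ and $\omega\to\omega^0$, then

$$\|\omega-\omega^0\|=O(t^{-1/2}),\qquad q_e(\omega)\asymp t^{-1/2}\ \text{ for every contact }e\text{ of }\omega^0.\tag{9}$$

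Moreover, $\omega^0$ has a balancing stress that is positive on every contact.

*Proof.* (a) Otherwise there is a convergent sequence along which $\sum w_e\to\infty$ and $\nabla W/\sum w_e\to0$. A limit of the normalized weights is a nonzero stress on the limit packing with $\sum\lambda_ea_e=0$. This contradicts regularity.

(b) Part (a) gives $w_e=O(t)$, and (5) then bounds $W$. Along a subsequence, $w_e/t\to\lambda_e$. The limit of $\rho/t=g+\sum(w_e/t)a_e$ is (4).

(c) Put $\xi=\omega-\omega^0$ and $a_e^0=a_e(\omega^0)$. Suppose that $\sqrt t\,\|\xi\|\to\infty$ along a subsequence. We may assume that $w_e/t\to\lambda_e$, a balancing stress with support $\Gamma$.

For $e\in\Gamma$ we have $q_e=O(t^{-1/2})$ by (5), so $a_e^0\cdot\xi=O(t^{-1/2}+\|\xi\|^2)$ by (3). Let $\zeta$ be the orthogonal projection of $\xi$ onto the common kernel of the $a_e^0$, $e\in\Gamma$. Then

$$\|\xi-\zeta\|\le C(t^{-1/2}+\|\xi\|^2)=o(\|\xi\|).\tag{10}$$

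By (4), $g\cdot\zeta=0$. Hence $\rho\cdot\zeta=\sum_ew_e\,a_e(\omega)\cdot\zeta$. We split this sum into three groups.

*Pairs in $\Gamma$.* Here $a_e(\omega)\cdot\zeta=\xi_e\cdot\zeta_e=\|\xi_e\|^2+o(\|\xi\|^2)$ and $w_e\asymp t$. By (8), these pairs contribute at least $\gamma t\|\xi\|^2$.

*Contacts outside $\Gamma$.* Here $w_e=o(t)$, so $\sqrt t\,q_e\to\infty$. By (3) and (10), eventually

$$a_e(\omega)\cdot\zeta\ge q_e-C(t^{-1/2}+\|\xi\|^2)\ge-C\|\xi\|^2 .$$

These pairs contribute at least $-o(t)\|\xi\|^2$.

*Other pairs.* Here $w_e=O(1)$, so the contribution is $O(\|\xi\|)=o(t\|\xi\|^2)$.

Altogether $C\sqrt t\,\|\xi\|\ge\rho\cdot\zeta\ge\gamma t\|\xi\|^2$, a contradiction. This proves the first bound in (9).

For a contact, that bound gives $q_e\le Ct^{-1/2}$, while $w_e=O(t)$ gives $q_e\ge\gamma t^{-1/2}$. So $w_e\asymp t$ on every contact, and any limit of $w/t$ is the required stress. ∎

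## V. Convergence Analysis

We first separate the survivors into two groups. Call a survivor *anchored* at time $t$ if a chain of pairs of length less than $R$ joins it to a pin. Anchored robots lie in a fixed bounded set. Any other survivor belongs to a cluster of diameter at most $NR$, over which the repulsive terms sum to zero.

**Lemma 4.** For any pins, every solution exists and is admissible for all $t\ge0$. Each survivor satisfies $\Phi_i=o(t)$, and is either *stranded*, meaning $\omega_i/t\to0$, or a *follower*, meaning $\omega_i/t\to v$. The followers, if there are any, satisfy **C1–C3** as a team.

*Proof.* Let $\eta_i=\omega_i-tv$, and let $W$ refer to all of $\mathcal A$. Put

$$V=\tfrac12\sum_i\Phi_i^{\mathsf T}K_i\Phi_i+\tfrac c2\|\eta\|^2+W,\qquad D=\sum_i\|K_i\Phi_i\|^2+\|\dot\eta\|^2 .$$

From (1),

$$\dot\Phi_i=-K_i\Phi_i-F_i\dot\eta_i,\qquad \dot\eta_i=F_i^{\mathsf T}K_i\Phi_i-c\eta_i-\nabla_iW.\tag{11}$$

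Therefore

$$\dot V=-D+v\cdot\sum_i\nabla_iW\le-\tfrac12D+C-c\sum_iv\cdot\eta_i,\tag{12}$$

where the inequality uses (11) and **A1**. In particular $\dot V\le C(1+\sqrt V)$. Since $W$ blows up at contacts, the solution is global and admissible. Also $\eta$ and $\omega$ are $O(t)$.

If robot $i$ is not anchored, summing the second equation of (11) over its cluster gives $\|\eta_i\|\le C(1+\sqrt D)$. So at all times

$$\min\{\|\omega_i\|,\|\eta_i\|\}\le C(1+\sqrt D).\tag{13}$$

Using $2V\ge c\|\eta\|^2$, (12) and (13), we obtain for $t\ge1$

$$t^2\frac{d}{dt}\frac V{t^2}\le-\tfrac12D+C-\frac ct\sum_i\eta_i\cdot\omega_i\le-\tfrac14D+C.$$

Thus $\int_1^\infty t^{-2}D\,dt<\infty$, and $\int_T^{T+1}D\,dt=o(T^2)$. Each interval $[T,T+1]$ therefore contains a time with $D=o(T^2)$. By (11), the variables $\Phi,\eta,\omega$ vary by $o(T)$ on this interval. It follows that $\Phi_i=o(t)$ and that the minimum in (13) is $o(t)$. By continuity, $\omega_i/t$ tends to $0$ or to $v$.

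Eventually the followers interact only with one another. Their own function $V$ then satisfies $\dot V=-D$. So their variables $(\Phi,\eta)$ stay in a compact set on which all distances exceed $r$.

Put $\delta_i=-c\eta_i-\nabla_iW$. By (11), $\Phi_i$ and $\delta_i$ are square integrable and uniformly continuous, so they tend to zero. This gives **C1** and **C2**. The identity $\sum\delta_i=-c\sum\eta_i$ completes **C3**. ∎

Hence the team recovers exactly when no robot is stranded.

**Lemma 5.** Let the pins be regular, and suppose that the set $\mathcal S$ of stranded robots is nonempty. Then their positions are bounded, and their virtual coordinates converge to an arch $\omega^0$. The estimates (9) hold, and $\omega^0$ has a balancing stress that is positive on every contact.

*Proof.* For large $t$ the stranded robots do not interact with the followers. Let $x,\omega,W$ refer to $\mathcal S$, and put

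$$G=\sum_{i\in\mathcal S}\Big(\tfrac c2\|\omega_i-v/c\|^2+\tfrac12\Phi_i^{\mathsf T}K_i\Phi_i\Big),\qquad E=-t\,g\cdot\omega+W+G .$$

Then

$$\dot\omega=tg-\nabla W-\nabla_\omega G.\tag{14}$$

Since $\nabla_xG\cdot\dot x=\sum_iK_i\Phi_i\cdot(F_iv-K_i\Phi_i)$, we have

$$\dot E\le C-g\cdot\omega-\|\dot\omega\|^2-\tfrac12\sum_i\|K_i\Phi_i\|^2.\tag{15}$$

As $W+G\ge0$, the function $h=E/t$ satisfies

$$t\dot h\le C-\|\dot\omega\|^2-\tfrac12\sum_i\|K_i\Phi_i\|^2.\tag{16}$$

Both $\omega$ and $\Phi$ are $o(t)$. Summing (14) over a cluster therefore shows that, for large $t$,

$$\|\dot\omega\|\ge\gamma t\quad\text{whenever some robot of }\mathcal S\text{ is not anchored.}\tag{17}$$

**Step 1: $h$ has a finite limit.** Take any sequence of times tending to infinity at which $\dot h\ge0$. Along it, $\dot\omega$ and $\Phi$ are bounded by (16), and $\omega$ is bounded by (17). By (14) and Lemma 3(b), $h$ is bounded along the sequence. Its limit points have the form $-g\cdot\omega^0$ for an arch $\omega^0$, and by Lemma 2(b) there are finitely many such values.

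Consequently, $h$ cannot cross any other level upward at arbitrarily late times, and it cannot tend to $+\infty$. So it has a limit in $[-\infty,\infty)$.

The proof of Lemma 4 gives arbitrarily late times with $\|\dot\omega\|=o(t)$. At these times all robots of $\mathcal S$ are anchored, so $h\ge-g\cdot\omega\ge-C$. The limit is thus finite, and (16) yields

$$\int_{t-1}^{t}\|\dot\omega\|^2\,ds=o(t).\tag{18}$$

**Step 2: the state is bounded.** By (17) and (18), every late unit interval contains a time when all robots of $\mathcal S$ are anchored. The distance traveled during the other times of that interval is at most $Ct^{-1}\int\|\dot\omega\|^2=o(1)$. So $\omega$ is bounded.

The equation for $x_i$ is a stable linear system with bounded input. Hence $x$, $\dot x$, $G$ and the first two derivatives of $G$ are bounded along the solution.

**Step 3: a pointwise velocity bound.** Lemma 3(a) and (14) give $\sum w_e\le C(t+\|\dot\omega\|)$. Put $y=1+\|\dot\omega\|^2$. Differentiating (14) and using (6) with $\kappa_e\ge0$, we get

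$$\dot y\le C(t+\sqrt y)\,y .$$

Fix a large $t$ and let $I=\int_{t-1}^ty\,ds$, which is $o(t)$. Choose $t'\in[t-1,t]$ with $y(t')\le I$. On $[t',t]$, as long as $y\le t^2$, integration gives $y\le I+CtI=o(t^2)$. By continuity this bound persists up to time $t$. Thus

$$\|\dot\omega(t)\|^2\le Ct\Big(1+\int_{t-1}^t\|\dot\omega\|^2\,ds\Big).\tag{19}$$

In particular $\|\dot\omega\|=o(t)$. By Lemma 3(b), the limit set of $\omega$ consists of arches. It is connected and finite, so $\omega$ converges to one arch $\omega^0$.

**Step 4: the rate.** For large $t$, (18) provides $t_1\in[t-2,t-1]$ and $t_2\in[t,t+1]$ with $\|\dot\omega(t_j)\|\le\sqrt{t_j}$. Lemma 3(c) applies along every sequence of such times. Hence $\xi=\omega(t_2)-\omega(t_1)$ is $O(t^{-1/2})$. By (7) and (14),

$$E(t_1)-E(t_2)\le\big(t_1g-\nabla W(\omega(t_1))\big)\cdot\xi+Ct\|\xi\|^2+C\le C.$$

Now (15) gives $\int_{t_1}^{t_2}\|\dot\omega\|^2\,ds\le C$, and (19) improves to $\|\dot\omega(t)\|=O(\sqrt t)$. So Lemma 3(c) applies along every sequence of times tending to infinity, which proves the remaining claims. ∎

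The estimates (9) place the solution in a shrinking region where all contacts are stiff. In that region, a motion that preserves the contacts to first order is unstable.

**Lemma 6.** Let the pins be regular. The initial states of the survivors for which the stranded robots converge to an arch that is not a trap form a null set.

*Proof.* Fix $\mathcal S$ and such a limit $\omega^0$. Write $a_e^0=a_e(\omega^0)$. By Lemma 5 the stress condition of Definition 1 holds. So the spanning condition fails, and

$$X=\{\xi:\ a_e^0\cdot\xi=0\text{ for all contacts }e\}\neq\{0\}.$$

For a positive integer $L$, define the convex set

$$Z_L(t)=\big\{\omega:\ \|\omega-\omega^0\|\le Lt^{-1/2},\ \ a_e^0\cdot(\omega-\omega^0)\ge L^{-1}t^{-1/2}\text{ for all contacts }e\big\}.$$

By Lemma 5 and (3), each solution under consideration satisfies, for some $L$ and all large $t$,

$$\omega(t)\in Z_L(t),\qquad\|x(t)\|\le L.\tag{20}$$

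Fix $L$. The constants below depend on $L$, but not on the solution. For large $t$, the set $Z_L(t)$ consists of strict packings. On it, the contacts of $\omega^0$ have

$$w_e\asymp t,\qquad\kappa_e\asymp t^{3/2},\qquad a_e=a_e^0+O(t^{-1/2}),$$

and the other pairs have bounded $w_e$ and $\kappa_e$. So (6) and (8) give

$$
\begin{aligned}
\xi\cdot\nabla^2W\,\xi&\le(C\sqrt t-\gamma t)\|\xi\|^2&&(\xi\in X),\\
\xi\cdot\nabla^2W\,\xi&\ge(\gamma t^{3/2}-Ct)\|\xi\|^2&&(\xi\in X^\perp).
\end{aligned}\tag{21}
$$

Consider two solutions of the system formed by $\mathcal S$ and the pins that satisfy (20) for all $t\ge T$. Let $\chi$ be the difference of their positions. Let $\xi=\xi^++\xi^-$ be the difference of their virtual coordinates, with $\xi^+\in X$ and $\xi^-\in X^\perp$. Then

$$\dot\xi=-H\xi+O(\|\xi\|+\|\chi\|),\qquad\dot\chi=O(\|\xi\|+\|\chi\|),$$

where $H$ is the mean of $\nabla^2W$ along a segment in $Z_L(t)$. In particular, $H$ is symmetric and satisfies (21).

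Put $Q=\|\xi^+\|^2-\|\xi^-\|^2-\|\chi\|^2$. The mixed terms cancel by symmetry, so for large $t$

$$
\begin{aligned}
\tfrac12\dot Q&\ge-\xi^+\cdot H\xi^++\xi^-\cdot H\xi^--C(\|\xi\|^2+\|\chi\|^2)\\
&\ge\gamma t\|\xi\|^2-C(\|\xi\|^2+\|\chi\|^2).
\end{aligned}
$$

When $Q>0$ we have $\|\chi\|\le\|\xi\|$. If $T$ exceeds a threshold depending on $L$, this gives $\dot Q\ge Q$. Since $Q$ is bounded, we must have $Q(T)\le0$.

The states at time $T$ of all such solutions therefore lie on the graph of a 1-Lipschitz map from a subset of $X^\perp\times(\mathbb R^n)^{\mathcal S}$ to $X$. This graph is null, and so is its product with the state space of the followers. The flow from time $0$ to time $T$ is a $C^1$ diffeomorphism onto its image, so the corresponding initial states are null. Finally, take the countable union over $\mathcal S$, $\omega^0$, $L$ and large integers $T$. ∎

For the converse, note that traps are preserved when pins and robots are translated together. We write $b-Tv$ for the pins translated by $-Tv$.

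**Lemma 7.** Let $b$ be regular pins, with mutual distances greater than $r$, that carry a trap $\omega^0$ for $\mathcal S$. For every sufficiently large $T$, there is a nonempty open set of admissible team states from which all robots of $\mathcal S$ are stranded. It contains states with pins $b-Tv$.

*Proof.* We start with two estimates. Let $0<\varepsilon\le1$, and suppose that $\omega'$ satisfies $q_e(\omega')\ge2\varepsilon^2$ for all $e$.

If $\omega=\omega'+\xi$ is a strict packing with $\|\xi\|=\varepsilon$, then $\|\xi_e\|^2\le2\varepsilon^2$, and (3) gives $a_e(\omega)\cdot\xi\le q_e(\omega)-\varepsilon^2$. Since $w_e\le R^4/(rq_e^2)$,

$$-\nabla W(\omega)\cdot\xi\le\frac{N^2R^4}{r\varepsilon^2}.\tag{22}$$

Next, $z_i=x_i-f(\omega_i')$ satisfies

$$\dot z_i=-K_iz_i+F_iv+K_i\big(f(\omega_i)-f(\omega_i')\big).$$

So if $\|\Phi_i(0)\|<1$, then

$$\|F_i^{\mathsf T}K_i\Phi_i\|\le C\quad\text{as long as }\|\omega-\omega'\|\le\varepsilon,\tag{23}$$

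where $C$ depends only on $K_i$, $v$ and $\sup\|Df\|$.

By regularity, $0$ is not in the convex hull of the contact vectors $a_e^0$. A separating hyperplane gives $\bar\xi$ with $a_e^0\cdot\bar\xi\ge3$ for every contact. Put $\omega'=\omega^0+\varepsilon^2\bar\xi$, and allow each pin to be displaced by less than $\varepsilon^3$. For small $\varepsilon$, all $q_e(\omega')\ge2\varepsilon^2$.

Let $\omega=\omega'+\xi$ be a strict packing with $\|\xi\|=\varepsilon$. For the contacts of $\omega^0$ we have $0<q_e(\omega)=a_e^0\cdot\xi+O(\varepsilon^2)$. The positive stress and the spanning condition give

$$-g\cdot\xi=\sum_e\lambda_e\,a_e^0\cdot\xi\ge\sum_e\lambda_e|a_e^0\cdot\xi|-C\varepsilon^2\ge\gamma\varepsilon$$

for small $\varepsilon$. Fix such an $\varepsilon$.

Now translate the pins and $\omega'$ by $-Tv$. In the ball $\|\omega-\omega'\|\le\varepsilon$, the attraction equals $(t+T)g+O(1)$, uniformly in $t$ and $T$. At a first exit time from the ball, (22) and (23) would give

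$$\tfrac12\tfrac d{dt}\|\xi\|^2\le-\gamma\varepsilon(t+T)+C_\varepsilon,$$

which is negative for large $T$. So the robots of $\mathcal S$ never leave the ball if they start inside it with $\|\Phi_i\|<1$, provided the other survivors stay away.

Start the other survivors in a fixed open set on which their own function $V$ is bounded. As in Lemma 4, this function does not increase, so they remain within a fixed distance of $tv$. For large $T$ they never interact with $\mathcal S$ or the pins. All the conditions imposed on the initial state are open. ∎

**Theorem 1.** Assume **A1–A3**, and let the pins $b$ be regular, as almost all are.

1. Along every solution, the followers satisfy **C1–C3**. The stranded robots converge at rate $O(t^{-1/2})$ to an arch $\omega^0$, and their errors satisfy $\Phi_i\to K_i^{-1}Df(\omega_i^0)v$.
2. For almost every initial state of the survivors, either the team recovers or this arch is a trap.
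3. If $b$ carries a trap, then for all large $T$ the pins $b-Tv$ prevent recovery from a nonempty open set of initial states of the survivors.

*Proof.* Combine Lemmas 1 and 4–7. The limit of $\Phi_i$ follows from the first equation of (1), which is a stable linear system with convergent input. ∎

**Theorem 2.** Assume **A1–A3**, $m\ge2$ and $1\le k<N$. If $k\le m-1$, the team recovers from almost every admissible state. If $k\ge m$, it fails to recover from a nonempty open set of admissible states.

*Proof.* Let $k\le m-1$. By Lemma 2(c) there is no trap. Theorem 1 shows that, for almost every $b$, the survivor states that do not recover form a null set. The set of team states with a stranded robot is Borel, so Fubini's theorem gives the first claim.

Let $k\ge m$. Choose an orthonormal basis $u_1,\dots,u_m$ with all $u_l\cdot v>0$. Put $b_l=ru_l$ for $l\le m$, and place any further pins far from these and from one another. All pin distances exceed $r$. One robot at the origin is a trap, with $a_l=-ru_l$ and $\lambda_l=c\,u_l\cdot v/r$.

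By the implicit function theorem, this trap persists when the pins are slightly moved. By Lemma 1 we may therefore take them regular, and Lemma 7 applies. ∎

**Remark 1.** The first claim also holds for almost every state at the start of the mission, for any prescribed schedule of at most $m-1$ breakdowns. Indeed, the map from that state to the state at the last breakdown is a composition of $C^1$ flows, so preimages of null sets are null.

**Corollary 1.** Assume **A1–A3**, and run (1) with $p$ additional virtual coordinates on which $f$ does not depend. Then recovery from $k<N$ breakdowns is almost global if and only if $k\le m+p-1$. In particular, $m+p\ge N$ gives almost global recovery from any number of breakdowns that leaves a survivor.

*Proof.* Theorem 2 imposes no rank condition on $Df$. ∎

In Corollary 1, the spacing in **C3** refers to the enlarged virtual space.

## VI. Verification by Examples

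Lemma 7 places the pins far behind the target. The first example shows that failure can also occur in normal operation.

**Example 1 (Failure from a steady formation).** Let $N=m+1$, and fix any $f$ satisfying **A1** and any $K_i$. Let $\ell\in(r,R)$ be the unique solution of

$$c=(m+1)\,\alpha(\ell)/\ell .$$

Let $\eta_1,\dots,\eta_{m+1}$ be a regular simplex of edge $\ell$ centered at $0$. Substitution shows that $\omega_i=tv+\eta_i$, $x_i=f(\omega_i)$ solves the fault-free system (1). Orient the simplex so that $\omega'=\eta_{m+1}$ is a negative multiple of $v$, and let the other $m$ robots break down at $t=0$.

We claim that, for all sufficiently large $c$, the last robot is stranded from this state and from all nearby states.

Write $\ell^2=r^2+6\varepsilon^2$. As $c\to\infty$, we have $\varepsilon\to0$ and $c\asymp\varepsilon^{-4}$. Allow the pins to be displaced by less than $\varepsilon^3$. Then $q_e(\omega')\ge2\varepsilon^2$ for small $\varepsilon$, so (22) and (23) apply.

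The vectors $d_l=\omega'-\eta_l$, $l\le m$, sum to $(m+1)\omega'$. Their Gram matrix has least eigenvalue $\ell^2/2$. If $\omega'+\xi$ is a strict packing with $\|\xi\|=\varepsilon$, then (3) gives $d_l\cdot\xi\ge-4\varepsilon^2$. Hence, for small $\varepsilon$,

$$(m+1)\,\omega'\cdot\xi\ge\sum_l|d_l\cdot\xi|-8m\varepsilon^2\ge\frac{\ell\varepsilon}{\sqrt2}-8m\varepsilon^2\ge\frac{r\varepsilon}2 .$$

In particular $v\cdot\xi<0$. At a first exit from the ball $\|\xi\|<\varepsilon$, we would have

$$\xi\cdot\dot\xi\le(1+ct)\,v\cdot\xi-c\,\omega'\cdot\xi+C\varepsilon^{-2}\le-\gamma\varepsilon^{-3}+C\varepsilon^{-2},$$

with constants independent of $c$. The right side is negative for large $c$, which proves the claim.

**Example 2 ("Almost every" cannot be dropped).** Take $f(\omega)=(\omega,0)$, $K_i=I$, one pin and one survivor. Put both on the line $\mathbb Rv$, with the survivor behind the pin and $\Phi(0)=0$. The survivor remains on this line and cannot pass the pin, so it is stranded.

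**Example 3 (The setting of [1]).** The breakdown simulation in [1] has $m=3$, $N=7$ and $k=3$, and its parameterization and gains satisfy **A1–A2**. If breakdowns are undetected, Theorem 2 guarantees almost global recovery for that system after one or two of them. Three is the smallest number for which recovery fails on an open set. The two successful runs reported there are consistent with this, but they do not extend to almost all states.

## VII. Conclusion

Under **A1–A3**, the CGVF with $m$ virtual coordinates recovers almost globally from $k$ undetected breakdowns exactly when $k\le m-1$. The receding target presses stranded robots into a hard-sphere arch. Only rigid arches attract sets of positive measure, and a rigid arch needs at least $m$ supports. Each added virtual coordinate raises the tolerance by one. We have not treated other barrier functions, or determined how many robots a trap on $m$ pins can hold.
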